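\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathsf E}
\newcommand{\Et}{\widetilde{\mathsf E}}
\newcommand{\PP}{\mathsf P}
\newcommand{\Pt}{\widetilde{\mathsf P}}
\newcommand{\RR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Annuity purchase with jumps and random mortality]{On the free boundary of an annuity purchase with jumps and random mortality}
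\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Angelis and Stabile proved that the optimal boundary $b$ for an annuity purchase is locally Lipschitz before maturity. In their theorem the fund is a geometric Brownian motion, mortality is deterministic, and the two coefficients of the gain from waiting keep opposite signs. We allow any exponential L\'evy fund with finite mean, and a subjective mortality force driven by an independent jump-diffusion, with bounded Lipschitz data. If the dividend rate is positive and at most the expected return, no sign condition is needed. Otherwise it is enough that one of the two coefficients stays away from zero. In either case $b/(1+b)$ is globally Lipschitz in the health state and in the square root of the time to maturity, including where $b$ reaches zero or infinity. The square root is sharp. This settles the two sign-changing cases left open by De Angelis and Stabile. For a Brownian fund and deterministic analytic mortality, $b$ is moreover real analytic at all interior times where it is positive and finite.
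\end{abstract}

\maketitle

\section{Introduction}

A life annuity turns savings into an income that lasts until death, and its purchase can rarely be undone. The question of when to buy one has been studied since Yaari \cite{Ya}. If the whole fund must be converted at once, the question is an optimal stopping problem (see, e.g., Milevsky and Young \cite{MY}). Its solution is typically a wealth threshold that moves with the age and the health of the individual.

Hainaut and Deelstra \cite{HD} proposed to maximise the present value of the cash flows before and after the purchase. Their fund is a jump-diffusion, and they compute the threshold numerically. De Angelis and Stabile \cite{DS} gave a rigorous analysis for a geometric Brownian motion and deterministic $C^1$ mortality forces, and theirs is the work closest to ours. The gain from postponing the purchase accrues at the rate
\[
H(t,x)=g(t)x+K\ell(t),
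\]
where $x$ is the value of the fund, $K$ is a fee or an incentive, and $g$, $\ell$ are computed from the financial and demographic data. The main result of \cite{DS}, Theorem 4.8, says that the optimal boundary $b$ is locally Lipschitz on $[0,T)$ if $g$ and $K\ell$ keep strictly opposite signs. The bound obtained for $b'$ is not integrable at the maturity $T$. The numerical examples in \cite{DS} show that $g$ can change sign under the Gompertz--Makeham law, and two such cases are left open in \cite[Sec.~6]{DS}.

Related Lipschitz estimates are proved in \cite{DS2} for diffusions, under monotonicity conditions on the gain, and by Ferrari and Zhu \cite{FZ} for a retirement problem. A one-sided estimate for variable annuities is in \cite{DMS}. De Angelis and Lamberton \cite{DL} show that a boundary already known to be Lipschitz is $C^1$, for one-dimensional diffusions with sufficiently smooth data and $H<0$ near the boundary. The PDE theory gives local regularity near regular free boundary points at which $H<0$ \cite{LM,Ku,TL}. These results do not control a boundary that escapes to infinity. Random mortality is introduced in the annuitization problem by Buttarazzi, De Angelis and Stabile \cite{BDS} and by Buttarazzi \cite{Bu}. There the fund is Brownian and the mortality force is constant between jumps, so the thresholds do not depend on time.

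In this paper the fund is an arbitrary exponential L\'evy process with finite mean. The subjective mortality force depends on time and on an independent health factor $m$, and the data are bounded and Lipschitz (Assumption \ref{ass:data}). We ask for one of three conditions (Assumption \ref{ass:main}). The first holds as soon as the dividend rate is positive and does not exceed the expected return, and it puts no restriction on the signs of $g$ and $\ell$. The other two ask that $\ell$, or $g$, stays away from zero, and leave the other coefficient free.

Our main result, Theorem \ref{thm:main}, says that in each state the annuity is bought on one side of a threshold $b\in[0,\infty]$, and that
\begin{equation}\label{intro}
\Big|\frac{b(t,m)}{1+b(t,m)}-\frac{b(t',m')}{1+b(t',m')}\Big|
\le C\Big(\big|\sqrt{T-t}-\sqrt{T-t'}\big|+|m-m'|\Big)
\end{equation}
with one constant for all states. We also show that $b$ is within a constant factor of the boundary for a riskless fund. This tells us where $b$ is finite and how fast it explodes, and it settles the two open cases of \cite{DS}.

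For the Brownian fund with deterministic mortality we prove more. The square root in \eqref{intro} cannot be improved. At interior times where it is positive and finite, the boundary is $C^1$, and it is real analytic if the mortality forces are. The last two statements hold even without Assumption \ref{ass:main}, except at times when $g$ and $\ell$ vanish together or the stopping set is a single point.

The proof in \cite{DS} differentiates level curves of the value function. It needs the sign of $g$ in order to bound the derivative in $x$ away from zero. We divide the gain from waiting by the expected waiting time before optimising. The resulting function is negative inside the stopping set, and its zero set can be studied by convexity. Ratios of this kind go back to the Gittins index \cite{Gi}; see Bank and F\"ollmer \cite{BF} for their use with American options. Two further ideas come from \cite{DS}, where they are applied to optimal stopping times: the comparison of expected waiting times under two measures, and the use of Markov's inequality to handle the horizon. We need such estimates for all stopping times, and we derive them from a Hellinger identity (cf.\ \cite[Ch.~IV]{JS}). For higher regularity we adapt classical arguments for the Stefan problem \cite{Sc,Fr76} and the parameter trick of \cite{An}.

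Section \ref{sec:setting} sets out the model. Section \ref{sec:value} studies the normalised value function, and Section \ref{sec:boundary} contains the main theorem. Section \ref{sec:BM} is devoted to the Brownian fund, and Section \ref{sec:final} discusses sharpness. Analyticity is proved in the Appendix.

\section{Problem formulation}\label{sec:setting}

We keep the criterion of \cite{DS} and enlarge the dynamics. The horizon $T$ is finite, and time is counted from the date at which the individual joins the fund.

\subsection{Financial and demographic models}
On a probability space $(\Omega,\mathcal F,\PP)$, let $Z$ be the exponential of a real L\'evy process, with $\E Z_u=1$ for all $u$. Let $L$ be a square-integrable L\'evy process in $\RR^n$, independent of $Z$. Stopping times refer to the usual augmentation of the filtration of $(Z,L)$. The stopping times of $L$ alone are called \emph{demographic}.

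The fund has expected return $\theta\in\RR$, pays dividends at rate $\alpha\ge0$, and has value
\[
X^x_u=xe^{\nu u}Z_u,\qquad \nu:=\theta-\alpha .
\]
Every exponential L\'evy process with finite mean can be written in this way.

The state of the individual is $\xi=(t,m)$, where $m\in\RR^d$ describes her health. It evolves as
\[
\Xi^\xi_u=(t+u,M_u),\qquad M_u=m+\int_0^uF(\Xi^\xi_{w-})\,dL_w ,
\]
with $F:[0,\infty)\times\RR^d\to\RR^{d\times n}$ bounded and Lipschitz. The subjective and objective mortality forces $\mu^S(t,m)$ and $\mu^O(t)$ are non-negative, Borel and locally bounded. Given rates $\rho,\widehat\rho>0$, we put
\[
r:=\rho+\mu^S,\qquad \widehat r:=\widehat\rho+\mu^O,\qquad \beta:=\alpha+\mu^S,\qquad D^\xi_u:=e^{-\int_0^ur(\Xi^\xi_w)dw}.
\]
The subjective value of a unit annuity, its price, and the money's worth are
\[
a^S(\xi):=\E\int_0^\infty D^\xi_u\,du,\qquad a^O(t):=\int_0^\infty e^{-\int_t^{t+u}\widehat r(w)dw}du,\qquad f:=\frac{a^S}{a^O}.
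\]
Superscripts are omitted when there is no ambiguity. The following assumption is in force throughout.

\begin{assumption}\label{ass:data}
The function $\mu^O$ is Lipschitz on $[0,T]$. The functions $\mu^S$ and $a^S$ are bounded and Lipschitz on $[0,T]\times\RR^d$.
\end{assumption}

We say that mortality is \emph{deterministic} if $L=0$ and $\mu^S$ does not depend on $m$. In that case we drop $m$ from the notation, and the condition on $a^S$ is automatic because $(a^S)'=ra^S-1$.

The condition is also automatic if, for some $T_1\ge T$, the force $\mu^S$ is bounded and Lipschitz on $[0,T_1]\times\RR^d$ and does not depend on $m$ after $T_1$. Indeed, then $a^S(\xi)=\E[\int_0^{T_1-t}D_udu+D_{T_1-t}\,a^S(T_1)]$, and the flow of $\Xi$ is Lipschitz in $L^2$.

\subsection{The optimisation problem}
Until the purchase the individual collects dividends, and she bequeaths the fund if she dies. At the purchase she converts $X-K$ into an annuity. We take $K\ne0$, since for $K=0$ the decision does not depend on wealth. As in \cite[Sec.~2.2]{DS}, the value function is
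\[
V(\xi,x)=\sup_{0\le\tau\le T-t}\E\Big[\int_0^\tau D_u\beta(\Xi_u)X^x_u\,du+D_\tau f(\Xi_\tau)(X^x_\tau-K)\Big].
\]
We introduce
\begin{equation}\label{gl}
\ell:=\widehat rf+\frac{1-f}{a^O},\qquad g:=\beta+\nu f-\ell,\qquad H(\xi,x):=g(\xi)x+K\ell(\xi).
\end{equation}
The functions $g$ and $\ell$ are bounded and Lipschitz on $[0,T]\times\RR^d$. For deterministic mortality $\ell=rf-f'$, and they coincide with the functions so named in \cite{DS}.

Let $d\Pt=Z_T\,d\PP$. Under $\Pt$ the process $L$ keeps its law and remains independent of $Z$. By the Markov property, $D_ua^S(\Xi_u)+\int_0^uD_wdw$ is a bounded martingale under both measures. Since $(a^O)'=\widehat ra^O-1$, integration by parts shows that the same is true of $D_uf(\Xi_u)+\int_0^uD_w\ell(\Xi_w)dw$ on $[0,T-t]$. Hence, for $\tau\le T-t$,
\begin{align}
p_0(\xi,\tau)&:=K\,\E\int_0^\tau D_u\ell(\Xi_u)\,du=Kf(\xi)-K\,\E\big[D_\tau f(\Xi_\tau)\big],\label{p0}\\
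p_1(\xi,\tau)&:=\Et\int_0^\tau e^{\nu u}D_ug(\Xi_u)\,du\label{p1}\\
&\phantom{:}=\Et\Big[\int_0^\tau e^{\nu u}D_u\beta(\Xi_u)\,du+e^{\nu\tau}D_\tau f(\Xi_\tau)\Big]-f(\xi).\notag
\end{align}
The value of the option to wait is therefore
\[
v(\xi,x):=V(\xi,x)-f(\xi)(x-K)=\sup_{0\le\tau\le T-t}J(\xi,x,\tau),
\]
where
\begin{equation}\label{J}
J(\xi,x,\tau):=p_0(\xi,\tau)+x\,p_1(\xi,\tau)=\E\int_0^\tau D_uH(\Xi_u,X^x_u)\,du .
\end{equation}
The stopping and continuation regions are $\cS=\{v=0\}$ and $\cC=\{v>0\}$. Our subject is the family of sections
\[
\cS_\xi:=\{x\in(0,\infty):v(\xi,x)=0\},\qquad \xi\in[0,T)\times\RR^d .
\]

\section{Properties of the normalised value function}\label{sec:value}

For $t<T$ we define
\begin{equation}\label{R}
R(\xi,x):=\sup\Big\{\frac{J(\xi,x,\tau)}{\E\tau}\ :\ \tau\le T-t,\ \E\tau>0\Big\},
\end{equation}
and for $t=T$ we set $R:=H$. The function $R$ is convex in $x$, and
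\begin{equation}\label{SR}
\cS_\xi=\{x>0:R(\xi,x)\le0\}.
\end{equation}
In particular $\cS_\xi$ is a relatively closed interval, possibly empty.

The denominator in \eqref{R} can be arbitrarily small, so we need estimates that are proportional to $\E\tau$. Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $\xi$, $x$ or $\tau$. In this section and the next, they depend on $Z$ only through the number
\[
\lambda:=-\log\E\sqrt{Z_1}\in[0,\infty).
\]

\begin{lemma}\label{lem:hell}
For every stopping time $\tau\le T$,
\[
C^{-1}\E\tau\le\Et\tau\le C\,\E\tau\qquad\text{and}\qquad \E\big(\sqrt{Z_\tau}-1\big)^2\le C\,\E\tau .
\]
\end{lemma}

\begin{proof}
We may assume $\E\tau>0$. The process $e^{\lambda u}\sqrt{Z_u}$ is a martingale, and hence so is $\sqrt{Z_u}+\lambda\int_0^u\sqrt{Z_w}\,dw$. Also $\Et\tau=\E[\tau Z_\tau]=\E\int_0^\tau Z_udu$. By the Cauchy--Schwarz inequality,
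\begin{equation}\label{hell}
\E\big(\sqrt{Z_\tau}-1\big)^2=2-2\,\E\sqrt{Z_\tau}=2\lambda\,\E\int_0^\tau\sqrt{Z_u}\,du\le2\lambda\big(\E\tau\,\Et\tau\big)^{1/2}.
\end{equation}
The triangle inequality in $L^2(\PP)$, applied to $\sqrt{\tau Z_\tau}$ and $\sqrt\tau$, gives
\[
\Big((\Et\tau)^{1/2}-(\E\tau)^{1/2}\Big)^2\le\E\big[\tau(\sqrt{Z_\tau}-1)^2\big]\le2\lambda T\big(\E\tau\,\Et\tau\big)^{1/2}.
\]
Thus $(\Et\tau/\E\tau)^{1/2}+(\E\tau/\Et\tau)^{1/2}\le2+2\lambda T$. This is the first claim, and the second then follows from \eqref{hell}.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $\E^*$ be either $\E$ or $\Et$. For every stopping time $\tau\le T$ and all $\xi,\xi'$,
\[
\E^*|\Xi^\xi_\tau-\xi|^2\le C\,\E\tau,\qquad
\E^*\Big[\tau\sup_{u\le\tau}|\Xi^\xi_u-\Xi^{\xi'}_u|\Big]\le C|\xi-\xi'|\,\E\tau .
\]
\end{lemma}

\begin{proof}
Split $L$ into a martingale and a linear drift. For bounded predictable $\phi$, Doob's inequality then gives
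\[
\E^*\sup_{u\le\tau}\Big|\int_0^u\phi_w\,dL_w\Big|^2\le C\,\E^*\int_0^\tau|\phi_w|^2dw .
\]
The first claim follows, because $F$ is bounded, $\tau^2\le T\tau$ and $\E^*\tau\le C\E\tau$.

Next let $\Delta_u:=\Xi^\xi_u-\Xi^{\xi'}_u-(\xi-\xi')$ and $\varphi(s):=\E^*\sup_{u\le s\wedge\tau}|\Delta_u|^2$. Since $F$ is Lipschitz,
\[
\varphi(s)\le C|\xi-\xi'|^2\,\E\tau+C\int_0^s\varphi(w)\,dw .
\]
By Gronwall's lemma $\varphi(T)\le C|\xi-\xi'|^2\E\tau$. The expectation in the second claim is at most $|\xi-\xi'|\E^*\tau+(T\,\E^*\tau)^{1/2}\varphi(T)^{1/2}$, and the proof is complete.
\end{proof}

On $[0,T]\times\RR^d$ we use the distance
\[
\dd(\xi,\xi'):=\big|\sqrt{T-t}-\sqrt{T-t'}\big|+|m-m'| .
\]
Notice that $|\xi-\xi'|\le C\,\dd(\xi,\xi')$.

\begin{proposition}\label{prop:R}
For all $\xi,\xi'\in[0,T]\times\RR^d$ and $x>0$,
\[
|R(\xi,x)-R(\xi',x)|\le C(1+x)\,\dd(\xi,\xi').
\]
\end{proposition}

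\begin{proof}
For $0<s\le T-t$, let $R_s(\xi,x)$ be the supremum in \eqref{R} restricted to $\tau\le s$, and let $R_0:=H$. Lemma \ref{lem:hell} gives
\begin{equation}\label{pbound}
|p_0(\xi,\tau)|+|p_1(\xi,\tau)|\le C\,\E\tau,
\end{equation}
so $R_s$ is finite.

\emph{Step 1 (change of state).} Let $s\le T-\max\{t,t'\}$. For $\phi\in\{g,\ell\}$ and $u\le s$ we have
\[
\big|D^\xi_u\phi(\Xi^\xi_u)-D^{\xi'}_u\phi(\Xi^{\xi'}_u)\big|\le C\sup_{w\le u}|\Xi^\xi_w-\Xi^{\xi'}_w| .
\]
By Lemma \ref{lem:flow}, $|p_i(\xi,\tau)-p_i(\xi',\tau)|\le C|\xi-\xi'|\,\E\tau$ for $i=0,1$ and every $\tau\le s$. Hence
\begin{equation}\label{step1}
|R_s(\xi,x)-R_s(\xi',x)|\le C(1+x)|\xi-\xi'|.
\end{equation}
This is also true for $s=0$.

\emph{Step 2 (fluctuations of the gain).} Fix $\xi$ and $x$, and put $\Psi_u:=D_uH(\Xi_u,X^x_u)-H(\xi,x)$. Since $|D_u-1|\le Cu$ and $u\le|\Xi_u-\xi|$,
\begin{equation}\label{Psi}
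\big|\Psi_u-x\,g(\xi)(Z_u-1)\big|\le C(1+xZ_u)\,|\Xi_u-\xi| .
\end{equation}
Let $\tau\le T-t$. Markov's inequality and Lemma \ref{lem:hell} give $\PP(\tau>u)+\Pt(\tau>u)\le C\E\tau/u$. We apply the Cauchy--Schwarz inequality, and then Lemmas \ref{lem:hell} and \ref{lem:flow} at the time $\tau\wedge u$. This gives
\[
\E^*\big[|\Xi_u-\xi|\ind_{\{u<\tau\}}\big]\le Cu^{-1/2}\,\E\tau
\]
and, writing $|Z_u-1|=|\sqrt{Z_u}-1|(1+\sqrt{Z_u})$,
\[
\E\big[|Z_u-1|\ind_{\{u<\tau\}}\big]\le C(\E\tau)^{1/2}\Big(\PP(\tau>u)^{1/2}+\Pt(\tau>u)^{1/2}\Big)\le Cu^{-1/2}\,\E\tau .
\]
Therefore
\begin{equation}\label{step2}
\E\big[|\Psi_u|\ind_{\{u<\tau\}}\big]\le C(1+x)\,u^{-1/2}\,\E\tau .
\end{equation}

\emph{Step 3 (change of horizon).} Write $I(\tau):=\E\int_0^\tau\Psi_udu$, so that $J/\E\tau=H(\xi,x)+I(\tau)/\E\tau$. By \eqref{step2},
\begin{equation}\label{Ibound}
|I(\tau)|\le C(1+x)\sqrt s\;\E\tau\qquad\text{if }\tau\le s.
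\end{equation}
Let $0<s'<s\le T-t$. Take $\tau\le s$ with $\E\tau>0$, and put $\tau':=\tau\wedge s'$. Then
\[
\frac{I(\tau)}{\E\tau}-\frac{I(\tau')}{\E\tau'}=\frac{I(\tau)-I(\tau')}{\E\tau}-\frac{I(\tau')}{\E\tau'}\int_{s'}^s\frac{\PP(\tau>u)}{\E\tau}\,du .
\]
By \eqref{step2}, \eqref{Ibound} and Markov's inequality, the right-hand side is at most
\[
C(1+x)\int_{s'}^s\Big(\frac1{\sqrt u}+\frac{\sqrt{s'}}{u}\Big)du\le4C(1+x)\big(\sqrt s-\sqrt{s'}\big).
\]
Since $R_s\ge R_{s'}$, it follows that
\begin{equation}\label{step3}
|R_s(\xi,x)-R_{s'}(\xi,x)|\le C(1+x)\big(\sqrt s-\sqrt{s'}\big).
\end{equation}
By \eqref{Ibound} this also holds for $s'=0$. Finally, if $t\le t'$, we combine \eqref{step3} for $s=T-t$ and $s'=T-t'$ with \eqref{step1} for the horizon $T-t'$.
\end{proof}

\section{Properties of the optimal boundary}\label{sec:boundary}

To pass from $R$ to its zero set, we need to know that $R(\xi,\cdot)$ crosses zero with a definite slope. The next assumption serves this purpose. It replaces Assumption 4.3 of \cite{DS} and is in force throughout this section.

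\begin{assumption}\label{ass:main}
At least one of the following holds, the infima being taken over $[0,T]\times\RR^d$:
\[
\textup{(A)}\ \ \theta\ge\alpha\ \text{ and }\ \inf\beta>0;\qquad
\textup{(B)}\ \ \inf|\ell|>0;\qquad
\textup{(C)}\ \ \inf|g|>0 .
\]
\end{assumption}

\begin{remark}
If $\theta\ge\alpha>0$, then (A) holds for every pair of mortality forces. This is the case for the baseline values $\theta=4.5\%$ and $\alpha=3.5\%$ in \cite{DS}. If $f\le1$, so that the individual never finds the annuity underpriced, then (B) holds for all $\theta$ and $\alpha$. Indeed $1/a^O\ge\widehat\rho$, and so $\ell\ge\widehat\rho$ by \eqref{gl}.
\end{remark}

We fix one of the conditions that hold, and set
\[
(k_0,k_1):=\begin{cases}(1/K,\,1)&\text{under (A)},\\ (\sgn(K\ell),\,0)&\text{under (B)},\\ (0,\,\sgn g)&\text{under (C)}.\end{cases}
\]
The signs are constant by continuity. For every demographic stopping time $\tau\le T-t$ we then have
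\begin{equation}\label{half}
k_0\,p_0(\xi,\tau)+k_1\,p_1(\xi,\tau)\ge c\,\E\tau .
\end{equation}
This is clear under (B) and (C). Under (A) we use that $\PP$ and $\Pt$ agree on functionals of $L$. By \eqref{p0} and \eqref{p1}, the left-hand side equals
\[
\E\Big[\int_0^\tau e^{\nu u}D_u\beta(\Xi_u)\,du+(e^{\nu\tau}-1)D_\tau f(\Xi_\tau)\Big],
\]
and \eqref{half} follows because $\nu\ge0$.

Let $\Lambda(x):=k_1-k_0x$. In each case there is a constant $x_*\in[0,\infty]$ such that $\Lambda>0$ on $(0,x_*)$ and $\Lambda<0$ on $(x_*,\infty)$. Under (A) with $K>0$ we have $x_*=K$. In all other cases $x_*$ is $0$ or $\infty$.

We also introduce
\[
\cS^0_\xi:=\{x>0:J(\xi,x,\tau)\le0\text{ for all demographic }\tau\le T-t\}\supseteq\cS_\xi .
\]
For demographic $\tau$ the value of $J$ does not depend on the law of $Z$. So $\cS^0_\xi$ is the section of the stopping region for the \emph{riskless} fund $Z\equiv1$.

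\begin{lemma}\label{lem:trans}
Let $x\in\cS^0_\xi$. Then $x\ne x_*$, and for every stopping time $\tau\le T-t$,
\begin{equation}\label{trans}
p_0(\xi,\tau)\le-\frac{c\,x}{1+x}\,\E\tau\quad\text{if }x<x_*,\qquad\quad
p_1(\xi,\tau)\le-\frac{c}{1+x}\,\E\tau\quad\text{if }x>x_* .
\end{equation}
In both cases we also have
\begin{equation}\label{upper}
p_0(\xi,\tau)\le\frac{C\,x}{1+x}\,\E\tau,\qquad p_1(\xi,\tau)\le\frac{C}{1+x}\,\E\tau .
\end{equation}
\end{lemma}

\begin{proof}
First let $\tau$ be demographic, so that $p_0+xp_1\le0$. Together with \eqref{pbound} this gives \eqref{upper}. Together with \eqref{half} it gives
\[
c\,x\,\E\tau\le-\Lambda(x)\,p_0\quad\text{if }k_1\ge0,\qquad\quad c\,\E\tau\le\Lambda(x)\,p_1\quad\text{if }k_0\ge0 .
\]
At least one of $k_0$ and $k_1$ is non-negative, so $\Lambda(x)\neq0$. For the same reason, $\Lambda(x)>0$ forces $k_1\ge0$, and $\Lambda(x)<0$ forces $k_0\ge0$. Since $|\Lambda(x)|\le C(1+x)$, we obtain \eqref{trans}.

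Now let $\tau$ be arbitrary. Once the path of $Z$ is fixed, $\tau$ becomes a demographic stopping time. Moreover $L$ is independent of $Z$, and has the same law, under $\PP$ and under $\Pt$. Conditioning on $Z$ under $\PP$ extends the bounds on $p_0$ to $\tau$. Conditioning on $Z$ under $\Pt$ extends the bounds on $p_1$, with $\Et\tau$ in place of $\E\tau$. Lemma \ref{lem:hell} completes the proof.
\end{proof}

With the conventions $\sup\emptyset=0$ and $\inf\emptyset=\infty$, the optimal boundaries are
\[
b_1(\xi):=\sup\big(\cS_\xi\cap(0,x_*)\big),\qquad b_2(\xi):=\inf\big(\cS_\xi\cap(x_*,\infty)\big).
\]
If $x_*=\infty$ only $b_1$ plays a role, and if $x_*=0$ only $b_2$ does. We write $\chi(x):=x/(1+x)$ and $\chi(\infty):=1$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data} and \ref{ass:main} hold. For every $\xi\in[0,T)\times\RR^d$,
\begin{equation}\label{shape}
\cS_\xi=\{x>0:x\le b_1(\xi)\}\cup\{x>0:x\ge b_2(\xi)\},
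\end{equation}
and at most one of the two sets is non-empty. For $i=1,2$ and all $\xi,\xi'\in[0,T)\times\RR^d$,
\begin{equation}\label{main}
\big|\chi(b_i(\xi))-\chi(b_i(\xi'))\big|\le C\Big(\big|\sqrt{T-t}-\sqrt{T-t'}\big|+|m-m'|\Big).
\end{equation}
The constant depends on the law of $Z$ only through $\lambda$.

In particular, $b_i$ is locally Lipschitz on the relatively open set where it is finite, and $b_i(T-,m)$ exists in $[0,\infty]$. If $g(T,m)\ne0$ and $\gamma:=-K\ell(T,m)/g(T,m)$ is positive, then one of the two limits equals $\gamma$.
\end{theorem}

\begin{proof}
\emph{Step 1 (shape).} Let $x\in\cS_\xi$, and let $\tau\le T-t$. If $y<x<x_*$, then \eqref{trans} gives
\[
J(\xi,y,\tau)=\frac yx\,J(\xi,x,\tau)+\Big(1-\frac yx\Big)p_0(\xi,\tau)\le-c\,\frac{x-y}{1+x}\,\E\tau .
\]
If $x_*<x<y$, it gives
\[
J(\xi,y,\tau)=J(\xi,x,\tau)+(y-x)\,p_1(\xi,\tau)\le-c\,\frac{y-x}{1+x}\,\E\tau .
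\]
In both cases we obtain
\begin{equation}\label{slope}
R(\xi,y)\le-c\,(1+y)\,|\chi(x)-\chi(y)| .
\end{equation}
Thus $y\in\cS_\xi$. Since $\cS_\xi$ is a relatively closed interval that does not contain $x_*$, the first assertion follows.

\emph{Step 2 (regularity).} By \eqref{slope} and Proposition \ref{prop:R}, for the same $x$ and $y$,
\[
R(\xi',y)\le(1+y)\big(C\,\dd(\xi,\xi')-c\,|\chi(x)-\chi(y)|\big).
\]
Put $\delta:=(C/c)\,\dd(\xi,\xi')$. Then $y\in\cS_{\xi'}$ whenever $|\chi(x)-\chi(y)|\ge\delta$.

Hence $\chi(b_1(\xi'))\ge\chi(x)-\delta$ for every $x\in\cS_\xi\cap(0,x_*)$. Taking the supremum over $x$, we get $\chi(b_1(\xi'))\ge\chi(b_1(\xi))-\delta$. This inequality is trivial if there is no such $x$. In the same way $\chi(b_2(\xi'))\le\chi(b_2(\xi))+\delta$. Exchanging $\xi$ and $\xi'$ proves \eqref{main}.

\emph{Step 3 (maturity).} The limits exist by \eqref{main}. By Proposition \ref{prop:R}, $R(t,m,\cdot)\to H(T,m,\cdot)$ as $t\uparrow T$, and the limit changes sign at $\gamma$. By \eqref{SR}, an endpoint of $\cS_{(t,m)}$ tends to $\gamma$.
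\end{proof}

The next result locates the boundaries. It shows, in particular, that the states in which the annuity is bought at every level of wealth, or at none, do not depend on the law of $Z$.

\begin{proposition}\label{prop:comp}
Let $b^0_1$ and $b^0_2$ be the boundaries for the riskless fund. Then
\[
C^{-1}b_1^0\le b_1\le b_1^0,\qquad b_2^0\le b_2\le C\,b_2^0 .
\]
\end{proposition}

\begin{proof}
Two of the inequalities follow from $\cS_\xi\subseteq\cS^0_\xi$. For the others, let $x\in\cS^0_\xi$ and $y>0$. By Lemma \ref{lem:trans},
\[
(1+x)R(\xi,y)\le Cy-cx\quad\text{if }x<x_*,\qquad (1+x)R(\xi,y)\le Cx-cy\quad\text{if }x>x_* .
\]
We may take $c\le C$. Then $cx/C\in\cS_\xi\cap(0,x_*)$ in the first case, and $Cx/c\in\cS_\xi\cap(x_*,\infty)$ in the second.
\end{proof}

\begin{remark}
The setting of \cite[Thm.~4.8]{DS} has deterministic mortality, with $g$ and $K\ell$ of strictly opposite signs before $T$. Both functions may vanish at $T$. This borderline case is covered too. Demographic stopping times are then constants, so \eqref{half} holds for $t\le T'<T$, with $(k_0,k_1)$ as in (B) and $c$ depending on $T'$. The proofs above use \eqref{half} only at the states being compared. Hence \eqref{shape}, \eqref{main} and Proposition \ref{prop:comp} hold on $[0,T']$. The riskless boundary is positive and finite, because $u\mapsto-p_0(t,u)/p_1(t,u)$ extends to a positive continuous function on $[0,T-t]$. We thus recover the theorem of \cite{DS}, for every exponential L\'evy fund with finite mean.
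\end{remark}

\subsection{The two sign-changing cases}
The cases left open in \cite[Sec.~6]{DS} have deterministic mortality, $\ell>0$, and $g$ increasing through zero at a time $t_0$. For $K<0$ the question is the regularity of the boundary before $t_0$. For $K>0$ the shape of $\cS$ is also in question, and it is suggested there that $\cS_t$ may have two finite endpoints. We now show that it does not.

\begin{corollary}\label{cor:open}
Let mortality be deterministic, with $\ell>0$ on $[0,T]$. Suppose that $g<0$ on $[0,t_0)$ and $g>0$ on $(t_0,T]$, for some $t_0\in(0,T)$. Put
\[
\Phi(t):=\int_t^Te^{\nu u-\int_0^ur(w)dw}g(u)\,du .
\]
Then, for $t\in[0,T)$, the following hold.
\begin{itemize}
\item[(i)] Let $K<0$. If $\Phi(t)\le0$, then $\cS_t=(0,\infty)$. If $\Phi(t)>0$, then $\cS_t=(0,b(t)]$ with $b(t)\in(0,\infty)$.
\item[(ii)] Let $K>0$. If $\Phi(t)\ge0$, then $\cS_t=\emptyset$. If $\Phi(t)<0$, then $\cS_t=[b(t),\infty)$ with $b(t)\in(0,\infty)$.
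\end{itemize}
In both cases $b$, extended by $+\infty$, satisfies \eqref{main}. The function $\Phi$ has at most one zero $t_*$ in $[0,T)$. If $t_*$ exists, then $t_*<t_0$, and $b(t)$ is comparable to $|t-t_*|^{-1}$ near $t_*$, on the side where it is finite.
\end{corollary}

\begin{proof}
Condition (B) holds, with $b=b_1$ if $K<0$ and $b=b_2$ if $K>0$. By Theorem \ref{thm:main} and Proposition \ref{prop:comp}, it is enough to describe $\cS^0_t$. Let
\[
\psi(t):=\sup_{0<u\le T-t}\frac{p_1(t,u)}{|p_0(t,u)|}.
\]
Then $\cS^0_t=\{x:x\psi(t)\le1\}$ if $K<0$, and $\cS^0_t=\{x:x\psi(t)\le-1\}$ if $K>0$. Up to a factor bounded above and below by positive constants, the ratio that defines $\psi$ is $(\Phi(t)-\Phi(t+u))/u$.

The function $\Phi$ has positive derivative on $[0,t_0)$, is positive on $[t_0,T)$, and vanishes at $T$. If $\Phi(t)>0$, the ratio is positive at $u=T-t$. If $\Phi(t)\le0$, it is negative for $0<u<T-t$ and in the limit $u\downarrow0$, and it has the sign of $\Phi(t)$ at $u=T-t$. So $\psi$ has the sign of $\Phi$, which proves (i) and (ii).

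Finally, fix $u_0\in(0,t_0-t_*)$ and let $t$ be close to $t_*$. For $u\le u_0$ the ratio is at most $-c$. For $u\ge u_0$ we have $\Phi(t+u)\ge0$, with equality at $u=T-t$. Hence $|\psi(t)|$ is comparable to $|\Phi(t)|$, and thus to $|t-t_*|$.
\end{proof}

\section{Further regularity for a Brownian fund}\label{sec:BM}

In this section mortality is deterministic and $Z_u=e^{\sigma B_u-\sigma^2u/2}$, where $B$ is a Brownian motion and $\sigma>0$. This is the model of \cite{DS}. We do not impose Assumption \ref{ass:main}, so the interval $\cS_t$ is allowed to have two endpoints in $(0,\infty)$.

\begin{lemma}\label{lem:gap}
For $0<\eps\le(T-t)/2$,
\begin{equation}\label{gap}
R(t,x)\ge H(t,x)+c\,x\,|g(t)|\sqrt\eps-C(1+x)\eps .
\end{equation}
Consequently $H(t,\cdot)\le0$ on $\cS_t$, and the inequality is strict if $(g(t),\ell(t))\ne(0,0)$.
\end{lemma}

\begin{proof}
Take $\tau=2\eps$ if $g(t)(Z_\eps-1)>0$, and $\tau=\eps$ otherwise. Then
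\[
\E\int_0^\tau g(t)(Z_u-1)\,du=\tfrac12\eps|g(t)|\,\E|Z_\eps-1|\ge c|g(t)|\eps^{3/2},
\]
and \eqref{gap} follows from \eqref{Psi}. Letting $\eps\to0$ gives $H\le R$. If $g(t)\ne0$, a small $\eps$ gives $H<R$. If $g(t)=0$ and $\ell(t)\ne0$, then $H(t,\cdot)$ is a non-zero constant.
\end{proof}

It is convenient to use the variable $y=e^{-\nu t}x$. We keep the names $\cS$ and $\cC$ for the two regions, and from now on constants may depend on the point under study. Put
\[
h(t,y):=e^{-\int_0^tr}H(t,e^{\nu t}y),\qquad U(t,y):=e^{-\int_0^tr}v(t,e^{\nu t}y),\qquad \Gamma(t,y):=\int_0^th(u,y)\,du .
\]
Since $h$ is affine in $y$ and $Z$ is a martingale,
\begin{align*}
U(t,y)&=\sup_{\tau\le T-t}\E\int_0^\tau h(t+u,yZ_u)\,du,\\
N(t,y)&:=U(t,y)+\Gamma(t,y)=\sup_{\tau\le T-t}\E\,\Gamma(t+\tau,yZ_\tau).
\end{align*}
Both functions are convex and Lipschitz in $y$. They are Lipschitz in $t$, with constant $C(1+y)$.

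We use the following standard facts \cite[Chs.~I and III]{PS}. The process $N(t+u,yZ_u)$ is a supermartingale, and it is a martingale up to the first entry time $\tau_*$ into $\cS$. In $\cC$ we have $N_t+\frac12\sigma^2y^2N_{yy}=0$. In the variable
\begin{equation}\label{z}
z=\sigma^{-1}\log y+\sigma t/2
\end{equation}
this is the backward heat equation. So $N$ is smooth in $\cC$, and analytic in $y$ there.

The function $U(t,\cdot)$ is $C^1$ for $t<T$. Indeed, at an endpoint $y$ of $\cS_t$,
\[
0=U(t,y)\ge\E\, U(t+\eps,yZ_\eps)-C\eps\ge\E\, U(t,yZ_\eps)-C\eps ,
\]
whereas a kink at $y$ would make the last expectation at least $c\sqrt\eps$.

For $0<t<T$ we define
\[
q:=-N_t=\tfrac12\sigma^2y^2U_{yy}\ \text{ in }\cC,\qquad q:=-h\ \text{ in }\cS .
\]
By convexity and Lemma \ref{lem:gap}, $0\le q\le C(1+y)$.

\begin{lemma}\label{lem:q}
Let $0<t<t_1<T$, let $\tau_0\le t_1-t$ be a stopping time, and put $\tau:=\tau_0\wedge\tau_*$. Then $q(t,y)=\E\,q(t+\tau,yZ_\tau)$.
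\end{lemma}

\begin{proof}
We may assume $(t,y)\in\cC$. For small $\eps$ of either sign, the supermartingale property and $N\ge\Gamma$ give
\[
N(t+\eps,y)\ge\E\big[\Gamma(t+\eps+\tau,yZ_\tau)\ind_{\{\tau=\tau_*\}}+N(t+\eps+\tau,yZ_\tau)\ind_{\{\tau<\tau_*\}}\big].
\]
Equality holds at $\eps=0$. On $\{\tau<\tau_*\}$ the point $(t+\tau,yZ_\tau)$ lies in $\cC$. By dominated convergence both sides are differentiable at $\eps=0$. Their derivatives must agree, and this is the claim.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $t_0\in(0,T)$. If $U(t_0,\cdot)$ is not affine and $h(t_0,y_1)<0$, then $q\ge c>0$ in a neighbourhood of $(t_0,y_1)$.
\end{lemma}

\begin{proof}
Choose a small $\delta>0$ and an open interval $I\ni y_1$ such that $h\le-\delta$ on $[t_0-\delta,t_0+\delta]\times\overline I$. We claim that $q(t_1,\cdot)>0$ on a subinterval of $I$, for some $t_1\in(t_0,t_0+\delta)$.

Suppose not. Then, for each such $t_1$, the set $\cS_{t_1}\cap I$ has at most one point, and $U_{yy}(t_1,\cdot)=0$ on the rest of $I$. Being $C^1$, the function $U(t_1,\cdot)$ is affine on $I$, and hence positive there. By analyticity it is affine on the component of $\{U(t_1,\cdot)>0\}$ that contains $I$. This component has no endpoint in $(0,\infty)$, because $U$ and $U_y$ would both vanish at it. So $U(t_1,\cdot)$ is affine. Letting $t_1\downarrow t_0$ gives a contradiction.

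For $(t,y)\in(t_0-\delta,t_1)\times I$, let $\tau_I$ be the exit time of $yZ$ from $I$. Lemma \ref{lem:q}, with $\tau_0=\tau_I\wedge(t_1-t)$, gives
\[
q(t,y)\ge\E\big[\min\{\delta,\,q(t_1,yZ_{t_1-t})\}\,\ind_{\{\tau_I>t_1-t\}}\big].
\]
The transition density of the process killed outside $I$ is positive and continuous. Hence the right-hand side is positive and continuous in $(t,y)$.
\end{proof}

We shall use the boundary Schauder theorem for the heat equation in the following form. For $\kappa<1$ see \cite[Chs.~IV and V]{Li}. For $\kappa>1$, flatten the boundary and see \cite[Ch.~IV, \S\S5 and 10]{LSU}.

\begin{itemize}
\item[(S)] \emph{Let $\kappa>1/2$ with $2\kappa\notin\mathbb N$, and let $\zeta\in C^\kappa$. Suppose that $Q_t+\frac12Q_{zz}=0$ on one side of the curve $z=\zeta(t)$, that $Q$ is continuous up to the curve, and that $Q(\cdot,\zeta(\cdot))\in C^\kappa$. Then $Q$ is locally in the parabolic H\"older class of order $2\kappa$ up to the curve. In particular, $Q_z$ is continuous up to the curve, and $Q_z(\cdot,\zeta(\cdot))$ is locally $C^{\kappa-1/2}$.}
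\end{itemize}

\begin{theorem}\label{thm:BM}
Consider a Brownian fund and deterministic mortality, under Assumption \ref{ass:data} alone. Let $t_0\in(0,T)$ satisfy $(g(t_0),\ell(t_0))\neq(0,0)$. Suppose that $\cS_{t_0}$ has non-empty interior and has an endpoint $x_0\in(0,\infty)$. Then the corresponding endpoint $b(t)$ of $\cS_t$ exists for $t$ near $t_0$, and it is a $C^1$ function of $t$. If $\mu^S$ and $\mu^O$ are $C^\infty$, or real analytic, near $t_0$, then so is $b$.
\end{theorem}

Under Assumption \ref{ass:main}, the hypotheses hold at every $t_0\in(0,T)$ with $0<b_i(t_0)<\infty$. This follows from \eqref{shape} and, in case (A), from $g+\ell=\beta+\nu f>0$. The last assertion covers Gompertz--Makeham forces, which are analytic.

\begin{proof}
\emph{Step 1 (Lipschitz continuity).} Let $x_1$ be an interior point of $\cS_{t_0}$, and put $y_1:=e^{-\nu t_0}x_1$. By Lemma \ref{lem:gap}, $h(t_0,y_1)<0$. The function $U(t_0,\cdot)$ is not affine, since it vanishes on an interval but not everywhere. By Lemma \ref{lem:pos}, $U_{yy}\ge c$ in the part of $\cC$ near $(t_0,y_1)$.

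Fix a small $\delta>0$. Suppose that $(t,y)\in\cC$, with $t$ near $t_0$ and $|y-y_1|<\delta$. Since $\cS_t$ is an interval, it misses one of $[y_1-2\delta,y_1-\delta]$ and $[y_1+\delta,y_1+2\delta]$. Hence
\[
U_y(t,y_1+2\delta)-U_y(t,y_1-2\delta)\ge c\delta .
\]
But the left-hand side tends to $0$ as $t\to t_0$, because the convex functions $U(t,\cdot)$ tend to $0$ on $[y_1-3\delta,y_1+3\delta]$. So a neighbourhood of $(t_0,y_1)$ lies in $\cS\cap\{h\le-c\}$.

Let $\tau_0:=\inf\{u:u+B_u^2\ge\delta'\}$, with $\delta'>0$ so small that $(t_0+u,y_1Z_u)$ stays in that neighbourhood for $u\le\tau_0$. Then $U$ vanishes at time $\tau_0$. For every $\tau\le T-t_0$, the strong Markov property gives
\[
\E\int_0^\tau h(t_0+u,y_1Z_u)\,du\le-c\,\E[\tau\wedge\tau_0].
\]
Moreover $\delta'\,\PP(\tau_0\le\tau)\le\E[\tau\wedge\tau_0+B^2_{\tau\wedge\tau_0}]=2\,\E[\tau\wedge\tau_0]$. Hence $\E\tau\le(1+2T/\delta')\,\E[\tau\wedge\tau_0]$, and we conclude that $R(t_0,x_1)<0$.

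Take $x_2>0$ on the other side of $x_0$. By Proposition \ref{prop:R}, $R(t,x_1)\le-c$ and $R(t,x_2)>0$ for $t$ near $t_0$. The convex function $R(t,\cdot)$ then has a unique zero $b(t)$ between $x_1$ and $x_2$. Beyond this zero, $R(t,x)\ge c|x-b(t)|$. If $b(t')$ lies beyond $b(t)$, we obtain
\[
c\,|b(t')-b(t)|\le R(t,b(t'))-R(t',b(t'))\le C|t-t'| .
\]

\emph{Step 2 (differentiability).} In the variable \eqref{z}, denote the boundary by $\zeta(t)$, the function $q$ by $Q$, and the function $-h$ by $\phi$. By Lemma \ref{lem:gap}, $\phi>0$ near $(t_0,\zeta(t_0))$.

Since $\zeta$ is Lipschitz, $\tau_*\to0$ in probability as the starting point approaches the curve. Apply Lemma \ref{lem:q}, with $\tau_0$ the exit time from a fixed small rectangle. It shows that $Q$ is continuous up to the curve, where it equals $\phi$. In $\cC$ we have $Q_t+\frac12Q_{zz}=0$, because $q=-N_t$ solves the same equation as $N$. By (S) with $\kappa=3/4$, the derivative $Q_z$ is continuous up to the curve.

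It follows that $U_{ty}=-(q+h)_y$ and $U_{yy}=2q/(\sigma^2y^2)$ are continuous up to the boundary from within $\cC$, and that $U_{yy}>0$ there. Recall that $U_y=0$ on the boundary. As $\eps\downarrow0$, the level curves $\{|U_y|=\eps\}$ converge locally uniformly to the boundary. Their slopes $-U_{ty}/U_{yy}$ converge locally uniformly as well. Thus $\zeta\in C^1$, and in the variable $z$ the limiting slope reads
\begin{equation}\label{stefan}
\zeta'(t)=\frac\sigma2+\frac{Q_z-\phi_z}{2\phi}\big(t,\zeta(t)\big).
\end{equation}

\emph{Step 3 (higher regularity).} The functions $a^S$ and $a^O$ solve linear differential equations. So $\phi$ is $C^\infty$, or analytic, whenever the mortality forces are. We now use the bootstrap of \cite{Sc}. If $\zeta\in C^\kappa$, with $\kappa$ as in (S), then (S) and \eqref{stefan} give $\zeta\in C^{\kappa+1/2}$. Starting from $\kappa=3/4$, we obtain $\zeta\in C^\infty$. Analyticity is proved in the Appendix.
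\end{proof}

\section{Final remarks}\label{sec:final}

\subsection{Sharpness of the main estimate}
Take the model of Section \ref{sec:BM} under Assumption \ref{ass:main}, with $g(T)\ne0$ and $\gamma=-K\ell(T)/g(T)>0$. For example, take $\mu^S=\mu^O$, $\widehat\rho=\rho<\theta$ and $K<0$, so that $\ell=r$ and $g=\theta-\rho$. Let $b$ be the boundary that tends to $\gamma$.

Since $R(t,b(t))=0$, inequality \eqref{gap} with $\eps=(T-t)/2$ gives $H(t,b(t))\le-c\sqrt{T-t}$ for $t$ near $T$. The function $H$ is locally Lipschitz and $H(T,\gamma)=0$. Therefore
\[
|b(t)-\gamma|\ge c\sqrt{T-t}\qquad\text{for $t$ near $T$}.
\]
So the square root in \eqref{main} cannot be replaced by a higher power.

Nor need $\chi(b)$ be $C^1$ before maturity. In Corollary \ref{cor:open} it has a corner at $t_*$ whenever $t_*>0$, however smooth the data are.

\subsection{The role of Assumption \ref{ass:main}}
This assumption cannot simply be deleted from Theorem \ref{thm:main}. Let mortality be deterministic, with $\mu^S=0$, $\widehat\rho=\rho$, $K<0$, $\alpha>0$ and $\theta=2\alpha/3$. Fix $t_0>0$. Choose a smooth, eventually constant function $f\ge5/2$ such that
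\[
f'\le\tfrac32\rho f,\qquad f(t_0)=3,\qquad \rho f(t)-f'(t)=t-t_0\ \text{ near }t_0 .
\]
Put $\mu^O:=\rho(f-1)-f'/f\ge0$. Then $1/(\rho f)$ is the bounded solution of $a'=\widehat ra-1$, so it equals $a^O$. As $a^S=1/\rho$, the function $f$ is indeed the money's worth.

Near $t_0$ we have $\ell=t-t_0$ and $g=\alpha(1-f/3)-\ell$. Thus $g$ and $K\ell$ both have the sign of $t_0-t$. If $T$ is slightly larger than $t_0$, the section $\cS_t$ jumps from $\emptyset$ to $(0,\infty)$ at $t_0$.

Without Assumption \ref{ass:main}, our regularity result is Theorem \ref{thm:BM}, for the Brownian fund with deterministic mortality. It says nothing about times at which $g$ and $\ell$ vanish together, or at which $\cS_t$ is a single point.

\section*{Appendix}

\subsection*{Proof of analyticity in Theorem \ref{thm:BM}}
We complexify a Volterra equation for $\zeta'$, using the length of the time interval as a parameter (cf.\ \cite{Fr76,An}).

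\emph{Step 1 (an integral equation).} Reflecting $z$ if necessary, we may assume that $\cC$ lies above the curve. It then contains the whole half-line $z>\zeta(t)$, because $\cS_t$ is an interval. Take $t_1>t_0$ close to $t_0$, and use the time $s=t_1-t$ without renaming the functions. All bounds below are uniform in $t_1$.

We have $Q_s=\frac12Q_{zz}$ for $z>\zeta(s)$. By (S), $Q$ is smooth up to the curve. By interior estimates, $Q$, $Q_z$ and $Q_{zz}$ are bounded by $Ce^{\sigma|z|}$. By \eqref{stefan} and the boundary condition $Q=\phi$,
\[
Q_z(s,\zeta(s))=\Theta\big(s,\zeta(s),\zeta'(s)\big),\qquad \frac{d}{ds}Q(s,\zeta(s))=\Upsilon\big(s,\zeta(s),\zeta'(s)\big).
\]
Here $\Theta$ and $\Upsilon$ are affine in their last argument. Their coefficients are holomorphic and bounded on a complex neighbourhood of $(0,\zeta(0))$ of fixed size. The coefficient of $\zeta'$ in $\Theta$ is $\pm2\phi$, which is bounded away from zero there.

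Let $\mathsf n(s,z):=(2\pi s)^{-1/2}e^{-z^2/(2s)}$ and $Q^0(z):=Q_z(0,\zeta(0)+z)$. We represent the caloric function $Q_z$ by Green's formula and let $z\downarrow\zeta(s)$. The jump relation for the double-layer potential \cite[Ch.~8]{Fr64} gives
\begin{align}
\Theta[s]={}&2\int_0^\infty Q^0(z)\,\mathsf n\big(s,z-\zeta(s)+\zeta(0)\big)\,dz\tag{A.1}\label{volt}\\
&+\int_0^s\Big(\Theta[u]\,\frac{\zeta(s)-\zeta(u)}{s-u}-2\Upsilon[u]\Big)\mathsf n\big(s-u,\zeta(s)-\zeta(u)\big)\,du ,\notag
\end{align}
where $[u]$ stands for $(u,\zeta(u),\zeta'(u))$.

\emph{Step 2 (a complex parameter).} Let $\Sigma:=\{\eps\in\mathbb C:0<|\eps|<\eps_0,\ |\arg\eps|<\pi/4\}$. Let $\mathcal B$ be the closed ball of radius $A$ about zero in $C([0,1];\mathbb C)$. For $\eps\in\Sigma$ and $W\in\mathcal B$, we substitute in \eqref{volt}
\[
s\to\eps\vartheta,\qquad \zeta'(s)\to W(\vartheta),\qquad \zeta(s)\to\zeta_W(\vartheta):=\zeta(0)+\eps\int_0^\vartheta W .
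\]
Write $\overline W_{a,\vartheta}$ for the mean of $W$ over $[a,\vartheta]$. The right-hand side of \eqref{volt} becomes
\begin{align*}
\mathcal R_\eps W(\vartheta):={}&2\int_0^\infty Q^0(z)\,\mathsf n(\eps\vartheta,z)\exp\Big(z\overline W_{0,\vartheta}-\tfrac12\eps\vartheta\,\overline W_{0,\vartheta}^{\,2}\Big)dz\\
&+\sqrt\eps\int_0^\vartheta\big(\Theta\,\overline W_{a,\vartheta}-2\Upsilon\big)\frac{\exp\big(-\frac12\eps(\vartheta-a)\overline W_{a,\vartheta}^{\,2}\big)}{\sqrt{2\pi(\vartheta-a)}}\,da ,
\end{align*}
with $\Theta$ and $\Upsilon$ evaluated at $(\eps a,\zeta_W(a),W(a))$.

In the sector $\Sigma$ we have $|\mathsf n(\eps\vartheta,z)|\le2^{1/4}\,\mathsf n(\sqrt2|\eps|\vartheta,z)$. It follows that $\mathcal R_\eps W$ is continuous on $[0,1]$, with value $Q^0(0)$ at $\vartheta=0$. For small $\eps_0$ it also follows that
\[
\|\mathcal R_\eps W\|\le C_0+C_A|\eps|^{1/2},\qquad \|\mathcal R_\eps W_1-\mathcal R_\eps W_2\|\le C_A|\eps|^{1/2}\|W_1-W_2\|
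\]
on $\mathcal B$, where $C_0$ does not depend on $A$.

Define $\mathcal T_\eps W$ by solving the affine equation
\[
\Theta\big(\eps\vartheta,\zeta_W(\vartheta),\mathcal T_\eps W(\vartheta)\big)=\mathcal R_\eps W(\vartheta).
\]
Choose first $A$ large, with $A>\sup|\zeta'|$, and then $\eps_0$ small. Then $\mathcal T_\eps$ is a contraction of $\mathcal B$, uniformly in $\eps\in\Sigma$. Its iterates, started at $0$, are holomorphic in $\eps$ for each $\vartheta$. They converge uniformly, so the fixed point $W_\eps$ has the same property.

\emph{Step 3 (conclusion).} For real $\eps\in(0,\eps_0)$, the function $\vartheta\mapsto\zeta'(\eps\vartheta)$ belongs to $\mathcal B$, and by \eqref{volt} it is a fixed point of $\mathcal T_\eps$. Hence $\zeta'(\eps)=W_\eps(1)$ is real analytic on $(0,\eps_0)$. Since $\eps_0$ does not depend on $t_1$, we may choose $t_1-t_0<\eps_0$. Then $b$ is analytic at $t_0$. \hfill$\square$

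\begin{thebibliography}{99}

\bibitem{An} S.~B.~Angenent, Nonlinear analytic semiflows, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990), 91--107.

\bibitem{BF} P.~Bank and H.~F\"ollmer, American options, multi-armed bandits, and optimal consumption plans: a unifying view, in \emph{Paris--Princeton Lectures on Mathematical Finance 2002}, Springer, 2003, 1--42.

\bibitem{Bu} M.~Buttarazzi, Optimal annuitization time under a mortality shock, arXiv:2604.09342.

\bibitem{BDS} M.~Buttarazzi, T.~De Angelis and G.~Stabile, Optimal annuitization with stochastic mortality: piecewise deterministic mortality force, arXiv:2509.13091.

\bibitem{DL} T.~De Angelis and D.~Lamberton, A probabilistic approach to continuous differentiability of optimal stopping boundaries, arXiv:2405.16636.

\bibitem{DMS} T.~De Angelis, A.~Milazzo and G.~Stabile, On variable annuities with surrender charges, arXiv:2405.02115.

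\bibitem{DS} T.~De Angelis and G.~Stabile, On the free boundary of an annuity purchase, \emph{Finance Stoch.} 23 (2019), 97--137; arXiv:1707.09494. Numbering follows the arXiv version.

\bibitem{DS2} T.~De Angelis and G.~Stabile, On Lipschitz continuous optimal stopping boundaries, \emph{SIAM J. Control Optim.} 57 (2019), 402--436.

\bibitem{FZ} G.~Ferrari and S.~Zhu, Optimal retirement choice under age-dependent force of mortality, arXiv:2311.12169.

\bibitem{Fr64} A.~Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{Fr76} A.~Friedman, Analyticity of the free boundary for the Stefan problem, \emph{Arch. Rational Mech. Anal.} 61 (1976), 97--125.

\bibitem{Gi} J.~C.~Gittins, Bandit processes and dynamic allocation indices, \emph{J. Roy. Statist. Soc. Ser. B} 41 (1979), 148--177.

\bibitem{HD} D.~Hainaut and G.~Deelstra, Optimal timing for annuitization, based on jump diffusion fund and stochastic mortality, \emph{J. Econom. Dynam. Control} 44 (2014), 124--146.

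\bibitem{JS} J.~Jacod and A.~N.~Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{Ku} T.~Kukuljan, Higher order parabolic boundary Harnack inequality in $C^1$ and $C^{k,\alpha}$ domains, arXiv:2104.14955.

\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov and N.~N.~Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{Li} G.~M.~Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{LM} E.~Lindgren and R.~Monneau, Pointwise regularity of the free boundary for the parabolic obstacle problem, arXiv:1305.7349.

\bibitem{MY} M.~A.~Milevsky and V.~R.~Young, Annuitization and asset allocation, \emph{J. Econom. Dynam. Control} 31 (2007), 3138--3177.

\bibitem{PS} G.~Peskir and A.~Shiryaev, \emph{Optimal Stopping and Free-Boundary Problems}, Birkh\"auser, 2006.

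\bibitem{Sc} D.~G.~Schaeffer, A new proof of the infinite differentiability of the free boundary in the Stefan problem, \emph{J. Differential Equations} 20 (1976), 266--269.

\bibitem{TL} C.~Torres-Latorre, Parabolic boundary Harnack inequalities with right-hand side, arXiv:2307.06487.

\bibitem{Ya} M.~E.~Yaari, Uncertain lifetime, life insurance, and the theory of the consumer, \emph{Rev. Econom. Stud.} 32 (1965), 137--150.

\end{thebibliography}

\end{document}
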